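\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\title{On exactly optimal stopping times for detecting changes in independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\WD}{\overline{\Delta}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\maketitle

\begin{abstract}
Independent observations change their distribution at an unknown time $\theta$. The laws before and after the change are known and mutually absolutely continuous. A stopping time is judged by two functions of $\theta$, the probability of an alarm before $\theta$ and the detection delay. We prove that for every stopping time there is a CUSUM rule with the same false alarm function whose worst-case (Lorden) delay is no larger at any $\theta$. The barrier and the threshold of this rule are deterministic functions of time; restarts and randomization at ties are allowed. For the average delay the same holds with weighted Shiryaev--Roberts rules. Hence these rules suffice under every constraint on the law of the false alarm time.

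Conversely, if the likelihood ratios have no atoms, no bounded rule of either kind can be improved without changing its false alarm function. Under a bounded density condition and polynomial bounds on the boundaries, this remains true for unbounded rules whose weights are $O(n^p)$ with $p<1$. A Gaussian CUSUM example shows that it fails for every $p>1$.

Finally, we solve exactly the worst-case delay version of a problem of Golubev and Safarian. For any positive finite bounds on the delays, a backward recursion gives the least probability of ever raising a false alarm and the boundaries of an optimal rule.
\end{abstract}

\section{Introduction}

Independent random vectors $X_1,X_2,\ldots$ arrive one at a time. The density of $X_n$ is $p_{0,n}$ for $n<\theta$ and $p_{1,n}$ for $n\ge\theta$, where $\theta\in\{1,2,\ldots\}$ is unknown. Throughout, the two laws of $X_n$ are known and mutually absolutely continuous. If they do not depend on $n$, we speak of the i.i.d.\ case. Put
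\[
X^n=(X_1,\ldots,X_n),\qquad L_n=\frac{p_{1,n}(X_n)}{p_{0,n}(X_n)}.
\]
The symbols $\PP_\theta$, $\EE_\theta$ refer to a change at $\theta$, and $\PP$, $\EE$ refer to no change. Stopping times take values in $\{1,2,\ldots,\infty\}$ and may be randomized. With a stopping time $\tau$ we associate
\begin{itemize}
\item its \textit{false alarm function} $\alpha(\theta;\tau)=\PP\{\tau<\theta\}$;
\item its \textit{average delay} $\Delta(\theta;\tau)=\EE_\theta(\tau-\theta)_+$;
\item its \textit{worst-case delay}
\[
\WD(\theta;\tau)=\operatorname*{ess\,sup}\,\EE_\theta\bigl[\tau-\theta\,\big|\,X^{\theta-1},\,\tau\ge\theta\bigr],
\]
which is set to zero if $\PP\{\tau\ge\theta\}=0$.
\end{itemize}
The last quantity is Lorden's delay \cite{L} before the supremum over $\theta$ is taken.

In search of a detector that needs no prior information on $\theta$, Golubev and Safarian \cite{GS} posed the problem
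\begin{equation}\label{problem}
\text{make the delay small at every $\theta$, keeping}\quad \sup_\theta\alpha(\theta;\tau)=\PP\{\tau<\infty\}\le\alpha .
\end{equation}
Since the objective is a whole function, they looked for approximate solutions. They compared Page's statistic \cite{Page} with a threshold equal to $\log n$ plus iterated logarithms, and bounded the average delay of the resulting rule.

Here we order the functions pointwise and look for the stopping times that cannot be improved. This question has an exact, non-asymptotic answer. We first recall what the two standard approaches give.

\subsection{The Bayes approach}

A prior on $\theta$ turns both functions into numbers. For a geometric prior the optimal rule in the i.i.d.\ case is Shiryaev's \cite{Shir}. The Shiryaev--Roberts (SR) rule minimizes $\sum_\theta\Delta(\theta;\tau)$ for a given average run length $\EE\tau$, see \cite{PT}. Tartakovsky \cite{T} combined a known prior with the constraint in \eqref{problem} and proved first-order asymptotic optimality of a weighted SR rule. He also noted that under this constraint the delay is unbounded in $\theta$.

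\subsection{The minimax approach}

In the i.i.d.\ case, Moustakides \cite{M} proved that CUSUM with a constant threshold minimizes $\sup_\theta\WD(\theta;\tau)$ for a given $\EE\tau$. Ritov \cite{R} obtained this from a game in which the change time depends on the data. For Pollak's criterion under the same constraint, see \cite{PoT} and the recent non-asymptotic treatment by Tajer \cite{Taj}. Han, Tsung, Xian and Yu \cite{HTXY} minimized, on a finite horizon, sums of delays with given, possibly random, weights.

The average run length is only one feature of the false alarm function. Other constraints bound the probability of an alarm in a moving window \cite{Lai}, prescribe the hazard rate \cite{MCWD}, or require $\PP\{\tau\le n\}\le n/b$ for all $n$ \cite{FHI}. For the constraint in \eqref{problem} and its finite-horizon version, the results known to us concern the order of growth of the delay or its first-order asymptotics \cite{GS,HV,SR,LPO}. Theorem \ref{th-complete} below gives the exact form of the optimal rules under all these constraints at once, and it does not require identically distributed observations.

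Several of our tools have earlier sources. Identity \eqref{identity} is the device behind \cite{M,R}. Lemma \ref{lem-compare} is a discrete form of the stochastic ordering used for the inverse first-passage problem \cite{KK}; see \cite{BEES} for optimal stopping with a prescribed law. Reflected Lagrange multipliers like those of Lemma \ref{lem-dp} appear in contract theory \cite{TW}. The SR halves of Theorems \ref{th-complete} and \ref{th-pairs} follow Wald's approach to complete classes \cite{W}. Parts (b) and (c) of Theorem \ref{th-converse} are modelled on the admissibility arguments of Karlin \cite{K}, Stein \cite{St} and Brown \cite{B} in estimation.

\section{Optimal stopping times}

Given weights $a_n\ge0$, put $R_0=0$ and consider the statistics
\begin{align}
R_n&=L_n\max\{R_{n-1},a_n\}=\max_{k\le n}\,a_kL_k\cdots L_n,\label{cusum}\\
R_n&=L_n(R_{n-1}+a_n)=\sum_{k\le n}a_kL_k\cdots L_n.\label{sr}
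\end{align}
For $a_n\equiv1$ these are Page's statistic and the SR statistic. In \eqref{cusum} the weight $a_n$ acts as a reflecting barrier. We call $\tau$ a \textit{threshold rule} for $R_n$ if there are numbers $b_n\in[0,\infty]$ such that, almost surely,
\begin{equation}\label{threshold}
R_n\le b_n\ \text{ on }\{\tau>n\},\qquad R_n\ge b_n\ \text{ on }\{\tau=n\}.
\end{equation}
Every false alarm function is realized by a threshold rule. Indeed, one chooses $b_1,b_2,\ldots$ successively as quantiles of $R_n$ on $\{\tau\ge n\}$ and randomizes at ties.

If $a_1>0$, then $S_n=R_n/(a_1+\cdots+a_n)$ satisfies $S_1=L_1$ and, for $n\ge2$,
\begin{equation}\label{normalized}
S_n=L_n\max\{(1-\gamma_n)S_{n-1},\gamma_n\}\quad\text{or}\quad S_n=L_n\bigl[(1-\gamma_n)S_{n-1}+\gamma_n\bigr],
\end{equation}
where $\gamma_n=a_n/(a_1+\cdots+a_n)$. All sequences $\gamma_n\in[0,1)$ arise in this way. We also allow $\gamma_n=1$, which \textit{restarts} the statistic. Threshold rules for the two statistics in \eqref{normalized} are called \textit{CUSUM rules} and \textit{SR rules}, respectively. If the laws of the $L_n$ have no atoms, such a rule is simply the first time at which $S_n$ reaches its threshold.

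Our main result is that no other stopping times are needed.

\begin{thm}\label{th-complete}
For every stopping time $\tau$ there are a CUSUM rule $\tau'$ and an SR rule $\tau''$ such that, for all $\theta\ge1$,
\begin{gather*}
\alpha(\theta;\tau')=\alpha(\theta;\tau'')=\alpha(\theta;\tau),\\
\WD(\theta;\tau')\le\WD(\theta;\tau),\qquad \Delta(\theta;\tau'')\le\Delta(\theta;\tau).
\end{gather*}
\end{thm}

Take any constraint on the false alarm function and any risk that is a non-decreasing functional of $\WD(\cdot\,;\tau)$. By the theorem, the infimum of the risk over all stopping times equals its infimum over CUSUM rules, and if it is attained, then a CUSUM rule attains it. The same holds for $\Delta$ and SR rules. Moreover, $\tau''$ is at least as good as $\tau$ for all priors simultaneously, so the search for rules that are robust to the prior may be confined to SR rules.

From now on CUSUM is always paired with $\WD$ and SR with $\Delta$, and $D$ denotes the delay in question. The next theorem tells which pairs of functions can be attained.

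\begin{thm}\label{th-pairs}
Fix a false alarm function and numbers $0<d_n<\infty$. For a finitely supported sequence $a$ of weights, let $\tau_a$ be a threshold rule for $R_n$ with this false alarm function. A stopping time with this false alarm function and with $D(n;\tau)\le d_n$ for all $n$ exists if and only if
\begin{equation}\label{criterion}
\sum_{n\ge1}\EE[R_n;\tau_a>n]\le\sum_{n\ge1}d_nw_n\quad\text{for every such }a.
\end{equation}
Here $w_n=\EE[(a_n-R_{n-1})_+;\tau_a\ge n]$ in the CUSUM case and $w_n=a_n$ in the SR case.
\end{thm}

We turn to the converse of Theorem \ref{th-complete}. Call $\tau^*$ \textit{unimprovable} if every $\tau$ with
\begin{equation}\label{competitor}
\alpha(\theta;\tau)=\alpha(\theta;\tau^*),\qquad D(\theta;\tau)\le D(\theta;\tau^*)\qquad\text{for all }\theta
\end{equation}
coincides with $\tau^*$ almost surely. On an infinite horizon it may be possible to gain at one $\theta$ and to postpone the compensating loss forever. Whether this happens depends on the growth of the weights.

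\begin{thm}\label{th-converse}
Suppose that the laws of the $L_n$ have no atoms.
\begin{itemize}
\item[(a)] A bounded stopping time is unimprovable for $\WD$ if and only if it is a CUSUM rule. It is unimprovable for $\Delta$ if and only if it is an SR rule.
\item[(b)] Suppose that under the post-change laws the variables $\log L_n$ have densities bounded by a common constant $H$. Let $R_n$ be given by \eqref{cusum} or \eqref{sr}, and let
\[
C^{-1}n^{-C}\le a_n\le Cn^p,\qquad 0<b_n\le Cn^C
\]
for some $C\ge1$ and $p<1$. Then $\tau^*=\min\{n:R_n\ge b_n\}$ is unimprovable.
\item[(c)] Consider a shift in the mean of i.i.d.\ Gaussian observations. Let $R_n$ be given by \eqref{cusum} with $a_n=n^p$, where $p>1$, and let $\tau^*=\min\{n:R_n\ge2n^{p+2}\}$. Then some $\tau$ satisfies \eqref{competitor} with a strictly smaller delay at $\theta=1$.
\end{itemize}
\end{thm}

The rule in (c) is covered by (b) when $p<1$, so the critical exponent is $1$. We do not settle the case $p=1$.

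In \eqref{problem} only the total false alarm probability is constrained. For the worst-case delay, the optimal boundaries can then be computed. Fix delay bounds $0<d_n<\infty$ and consider the backward recursion
\begin{equation}\label{recursion}
\begin{split}
U_n(r)&=\EE\min\bigl\{c_n,\;rL_n+V_{n+1}(rL_n)\bigr\},\\
V_n(r)&=\sup_{x\ge r}\bigl\{U_n(x)-d_n(x-r)\bigr\},\qquad r\ge0,
\end{split}
\end{equation}
with $c_n=1$. Let $V_n^N$ be its solution started from $V_{N+1}^N=0$.

\begin{thm}\label{th-global}
As $N\to\infty$, the functions $V_n^N$ increase to a solution $V_n$ of \eqref{recursion}. Let $a_n$ be the least maximizer of $U_n(x)-d_nx$ over $x\ge0$, let $b_n\in[0,1]$ solve $b_n+V_{n+1}(b_n)=1$, and let $R_n$ be given by \eqref{cusum}. Then
\[
\min\bigl\{\PP\{\tau<\infty\}:\ \WD(n;\tau)\le d_n\text{ for all }n\bigr\}=V_1(0),
\]
and every minimizer satisfies \eqref{threshold}. If $V_1(0)<1$, the following also hold.
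\begin{itemize}
\item[(a)] If the laws of the $L_n$ have no atoms, the only minimizer is
\[
\tau_d=\min\Bigl\{n:\ \max_{k\le n}a_kL_k\cdots L_n\ge b_n\Bigr\}.
\]
\item[(b)] In the i.i.d.\ case, $0\le b^\circ-b_n\le V_{n+1}(0)\to0$, where $b^\circ$ depends only on the two densities.
\end{itemize}
\end{thm}

In the atomless case this describes all Pareto optimal solutions of \eqref{problem} that have finite worst-case delays and $\PP\{\tau<\infty\}<1$. By uniqueness, neither the false alarm probability of $\tau_d$ nor any of its delays can be decreased without increasing another of these quantities. Conversely, a stopping time $\tau$ with this property is a minimizer for the positive bounds $d_n=\WD(n;\tau)$, so it equals $\tau_d$.

\medskip
\noindent
\textbf{Remark.} For bounds on the average delay, Lemma \ref{lem-compact} and Theorem \ref{th-complete} show that the least false alarm probability is attained by an SR rule. We have no recursion for its weights.

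\medskip
By part (b), the optimal threshold converges to a constant that does not depend on the delay bounds. The rules of \cite{GS} do the opposite: they keep the barrier fixed and let the threshold grow. They satisfy the assumptions of our last theorem.

\begin{thm}\label{th-page}
Consider a shift in the mean of i.i.d.\ Gaussian observations. Let $\widetilde R_n$ be Page's statistic and $\widetilde\tau=\min\{n:\log\widetilde R_n\ge t_n\}$, where $-\infty<t_n\le C\log(n+1)$ and $\PP\{\widetilde\tau<\infty\}<1$. Then $\widetilde\tau$ is unimprovable for $\WD$. Nevertheless, the rule $\tau_d$ with $d_n=\WD(n;\widetilde\tau)$ satisfies
\[
\WD(n;\tau_d)\le\WD(n;\widetilde\tau)\ \text{ for all }n,\qquad \PP\{\tau_d<\infty\}<\PP\{\widetilde\tau<\infty\}.
\]
\end{thm}

\appendix

\section{Appendix: proofs}

We identify a stopping time with the sequence $s_n=\PP\{\tau>n\mid X^n\}$. Stopping times then form the convex set of all adapted sequences $1=s_0\ge s_1\ge\cdots\ge0$. For a bounded function $\lambda\ge0$ of $X^{\theta-1}$,
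\begin{equation}\label{change}
\EE_\theta[\lambda(\tau-\theta)_+]=\sum_{n\ge\theta}\EE[\lambda L_\theta\cdots L_n\,s_n].
\end{equation}
For finite $d$, the inequality $\WD(\theta;\tau)\le d$ means that
\begin{equation}\label{lorden}
\EE_\theta[\lambda(\tau-\theta)_+]\le d\,\EE[\lambda;\tau\ge\theta]\quad\text{for all such }\lambda.
\end{equation}

Both \eqref{cusum} and \eqref{sr} can be written as $R_n=L_n(R_{n-1}+\lambda_n)$, with $\lambda_n=(a_n-R_{n-1})_+$ and $\lambda_n=a_n$, respectively. Allow an initial value $R_0=r\ge0$. Then $R_n=rL_1\cdots L_n+\sum_{\theta\le n}\lambda_\theta L_\theta\cdots L_n$, and \eqref{change} gives
\begin{equation}\label{identity}
r\EE_1(\tau-1)+\sum_{\theta=1}^N\EE_\theta[\lambda_\theta(\tau-\theta)_+]
=\sum_{n=1}^N\EE[R_n;\tau>n]+\EE_{N+1}[R_N(\tau-N-1)_+].
\end{equation}
This also holds for $N=\infty$, without the last term.

\begin{lemma}\label{lem-compact}
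Give each coordinate $s_n$ the weak topology of $L^2(\PP)$. Then the set of stopping times is compact and metrizable. The functional $\alpha(\theta;\cdot)$ is continuous, and $\PP\{\tau<\infty\}$, $\Delta(\theta;\cdot)$, $\WD(\theta;\cdot)$ are lower semicontinuous. The sets of CUSUM rules and of SR rules are closed.
\end{lemma}

\begin{proof}
The stopping times form a closed subset of a countable product of weakly compact balls of a separable Hilbert space. Since $0\le s_n\le1$, the functional $\EE[Ys_n]$ is continuous for every integrable $Y$. Together with \eqref{change} and \eqref{lorden}, this gives the continuity and semicontinuity statements.

Take a convergent sequence of CUSUM rules, or of SR rules. Along a subsequence, each $\gamma_n^{(j)}$ converges in $[0,1]$ and each threshold $b_n^{(j)}$ converges in $[0,\infty]$. Then $S_n^{(j)}$ converges pointwise to the statistic $S_n$ with the limiting coefficients. At almost every point of $\{S_n>b_n\}$ we have $s_n^{(j)}=0$ for large $j$. At almost every point of $\{S_n<b_n\}$ we have $s_n^{(j)}=s_{n-1}^{(j)}$ for large $j$. By dominated convergence the limit satisfies the same two equalities, which is \eqref{threshold}.
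\end{proof}

\begin{lemma}\label{lem-compare}
Let $R_n$ be given by \eqref{cusum} or \eqref{sr}. Let $\sigma$ satisfy \eqref{threshold} for $n\le N$, and let $\tau$ have the same false alarm function as $\sigma$. Then for $n\le N$ and every non-decreasing $f$ of at most linear growth,
\[
\EE[f(R_n);\tau>n]\ge\EE[f(R_n);\sigma>n].
\]
Moreover, $e_n=\EE[R_n;\tau>n]-\EE[R_n;\sigma>n]$ satisfies
\begin{equation}\label{excess}
e_n\ge\EE[(R_n-b_n)_+;\tau>n]+\EE[(b_n-R_n)_+;\tau=n].
\end{equation}
In particular, if $e_n=0$, then $\tau$ satisfies \eqref{threshold} at time $n$.
\end{lemma}

\begin{proof}
We use induction, the case $n=0$ being trivial. If $b_n<\infty$, then
\begin{align*}
\EE[f(R_n);\tau>n]={}&\EE[f(R_n\wedge b_n);\tau\ge n]-f(b_n)\PP\{\tau=n\}\\
&+\EE[(f(R_n)-f(b_n))_+;\tau>n]+\EE[(f(b_n)-f(R_n))_+;\tau=n].
\end{align*}
After $L_n$ is integrated out, the first term is the expectation on $\{\tau>n-1\}$ of a non-decreasing function of $R_{n-1}$ of at most linear growth. By induction it is at least the corresponding term for $\sigma$. The second term is the same for $\tau$ and $\sigma$. The last two terms are non-negative and vanish for $\sigma$. This proves both inequalities. If $b_n=\infty$, then $\PP\{\tau=n\}=\PP\{\sigma=n\}=0$ and only the first term is present.
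\end{proof}

Now fix $0<d_n<\infty$ and a bounded sequence of real costs $c_n$, and put $c_\infty=0$. Let $\TT_n$ be the set of stopping times $\tau\ge n$ that do not depend on $X^{n-1}$ and satisfy $\WD(\theta;\tau)\le d_\theta$ for all $\theta\ge n$. This set is convex and compact. Define
\begin{equation}\label{value}
V_n(r)=\inf_{\tau\in\TT_n}\bigl\{\EE c_\tau+r\EE_n(\tau-n)\bigr\},\qquad r\ge0.
\end{equation}

\begin{lemma}\label{lem-dp}
The functions \eqref{value} solve \eqref{recursion}. Let $a_n$ be the least maximizer of $U_n(x)-d_nx$ over $x\ge0$, and let $b_n=\min\{x\ge0:x+V_{n+1}(x)\ge c_n\}$. Then every $\tau\in\TT_1$ attaining $V_1(r)$ satisfies \eqref{threshold}, where $R_0=r$ and $R_n=L_n\max\{R_{n-1},a_n\}$.
\end{lemma}

\begin{proof}
Define $U_n$ as in \eqref{value}, but without the constraint at $\theta=n$. That constraint reads $\EE_n(\tau-n)\le d_n$, and without it we still have $\EE_n(\tau-n)\le1+d_{n+1}$. The rule $\tau=n$ is always feasible. Hence $U_n$ and $V_n$ are bounded, concave, non-decreasing and Lipschitz, and $a_n$, $b_n$ are well defined.

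A rule competing in $U_n(r)$ consists of a continuation probability $s_n(X_n)$ and, for almost every $x$ with $s_n(x)>0$, a rule $\tau^x\in\TT_{n+1}$. Its cost is
\[
\EE\bigl[(1-s_n)c_n+s_n\{rL_n+J(\tau^{X_n},rL_n)\}\bigr],\qquad
J(\eta,y)=\EE c_\eta+y\EE_{n+1}(\eta-n-1).
\]
This gives ``$\ge$'' in the first line of \eqref{recursion}. For ``$\le$'', choose a nearly optimal $\eta$ for each point $y$ of a fine countable grid, and use the grid point nearest to $rL_n$. The error is uniformly small because $J(\eta,\cdot)$ is $d_{n+1}$-Lipschitz.

The second line of \eqref{recursion} is Lagrange duality for the single constraint $\EE_n(\tau-n)\le d_n$. It applies because the problem is convex and $\tau=n$ satisfies the constraint strictly. By concavity, the supremum is attained at $x=\max\{r,a_n\}$.

Put $G_n=R_n+V_{n+1}(R_n)$. We have shown that
\[
V_n(R_{n-1})+d_n\lambda_n=\EE\bigl[\min\{c_n,G_n\}\mid X^{n-1}\bigr].
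\]
For an arbitrary stopping time $\tau$, integrate this over $\{\tau\ge n\}$ and sum over $n\le N$. The result is
\begin{equation}\label{telescope}
\begin{split}
&V_1(r)+\sum_{n=1}^Nd_n\EE[\lambda_n;\tau\ge n]+\sum_{n=1}^N\varepsilon_n\\
&\qquad=\EE[c_\tau;\tau\le N]+\sum_{n=1}^N\EE[R_n;\tau>n]+\EE[V_{N+1}(R_N);\tau>N],
\end{split}
\end{equation}
where $\varepsilon_n=\EE[(c_n-G_n)_+;\tau=n]+\EE[(G_n-c_n)_+;\tau>n]\ge0$.

Let $\tau\in\TT_1$. Given $X^N$ and $\tau>N$, its continuation belongs to $\TT_{N+1}$ almost surely. So the last term of \eqref{telescope} is at most
\[
\EE[c_\tau;\tau>N]+\EE_{N+1}[R_N(\tau-N-1)_+].
\]
Applying \eqref{identity} and \eqref{lorden}, we get
\[
V_1(r)+\sum_{n=1}^N\varepsilon_n\le\EE c_\tau+r\EE_1(\tau-1).
\]
Thus a minimizer has $\varepsilon_n=0$ for all $n$. Since $x+V_{n+1}(x)$ is strictly increasing, this gives \eqref{threshold}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-complete}]
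Put $q_n=\PP\{\tau=n\}$. For $N\ge1$ let $r=N^{-2}$ and
\[
F(\eta)=r\EE_1(\eta-1)+\sum_{n\le N}\bigl(\PP\{\eta=n\}-q_n\bigr)^2.
\]
Note that $F(\tau\wedge(N+1))\le1/N$.

\textit{CUSUM.} Take $d_n=\min\{\WD(n;\tau),N\}+1/N$, so that $\tau\wedge(N+1)\in\TT_1$. By Lemma \ref{lem-compact}, $F$ has a minimizer $\eta_N$ on $\TT_1$, and $F(\eta_N)\le1/N$. Differentiating $F$ along segments that start at $\eta_N$, we see that $\eta_N$ also minimizes $\EE c_\eta+r\EE_1(\eta-1)$ on $\TT_1$, where
\[
c_n=2\bigl(\PP\{\eta_N=n\}-q_n\bigr)\mathbf{1}\{n\le N\}.
\]
By Lemma \ref{lem-dp}, $\eta_N$ is a threshold rule for \eqref{cusum} with first weight $\max\{r,a_1\}>0$. So it is a CUSUM rule. By Lemma \ref{lem-compact}, any limit point $\tau'$ of the $\eta_N$ is a CUSUM rule with $\PP\{\tau'=n\}=q_n$ and $\WD(n;\tau')\le\WD(n;\tau)$ for all $n$.

\textit{SR.} Let $\eta_N$ minimize
\[
F(\eta)+\sum_{\theta\le N}\bigl(\Delta(\theta;\eta)-\Delta(\theta;\tau)\bigr)_+^2
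\]
over all $\eta\le N+1$. The minimum is again at most $1/N$. Differentiation shows that $\eta_N$ minimizes $\EE c_\eta+\sum_{\theta\le N}a_\theta\Delta(\theta;\eta)$ for certain $a_\theta\ge0$ with $a_1\ge r$. By \eqref{identity}, this functional equals $\EE c_\eta+\sum_{n\le N}\EE[R_n;\eta>n]$, with $R_n$ from \eqref{sr}. Compare $\eta_N$ with a threshold rule for $R_n$ having the same false alarm function. Minimality and Lemma \ref{lem-compare} give $e_n=0$ for all $n$, so $\eta_N$ is an SR rule. Any limit point $\tau''$ of the $\eta_N$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-pairs}]
Suppose that $\tau$ exists. By Lemma \ref{lem-compare} and \eqref{identity},
\begin{equation}\label{necessity}
\sum_n\EE[R_n;\tau_a>n]\le\sum_n\EE[R_n;\tau>n]=\sum_n\EE_n[\lambda_n(\tau-n)_+]\le\sum_nd_nw_n.
\end{equation}
The last step is immediate for SR. For CUSUM it follows from \eqref{lorden} and Lemma \ref{lem-compare}, because $\lambda_n$ is a non-increasing function of $R_{n-1}$.

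Suppose now that $\tau$ does not exist, and let $q_n$ be the prescribed probability of a false alarm at time $n$.

In the CUSUM case, compactness gives an $N$ such that $(q_n)_{n\le N}$ lies outside the compact convex set of vectors $(\PP\{\eta=n\})_{n\le N}$, $\eta\in\TT_1$. Separation gives costs, equal to zero for $n>N$, with $\sum_nc_nq_n<V_1(0)$. For these costs $U_n=V_n=0$ when $n>N$, so the weights of Lemma \ref{lem-dp} are finitely supported. Identity \eqref{telescope}, with $r=0$ and $\tau=\tau_a$, shows that they violate \eqref{criterion}.

In the SR case, compactness gives an $N$ such that no $\eta$ with the given false alarm function satisfies $\EE_\theta(\eta\wedge N-\theta)_+\le d_\theta$ for all $\theta\le N$. Separation in $\mathbb{R}^N$ gives $a_\theta\ge0$ with $\sum_{\theta\le N}a_\theta\Delta(\theta;\eta)>\sum_{\theta\le N}a_\theta d_\theta$ for all these $\eta$. For $\eta=\tau_a$ this violates \eqref{criterion}, by \eqref{identity}.
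\end{proof}

\begin{proof}[Proof of Theorem \ref{th-converse}, parts (a) and (b)]
Let $\tau^*=\min\{n:R_n\ge b_n\}$, let $\tau$ satisfy \eqref{competitor}, and define $e_n\ge0$ as in Lemma \ref{lem-compare} with $\sigma=\tau^*$. We claim that
\[
\EE_\theta[\lambda_\theta(\tau-\theta)_+]\le\EE_\theta[\lambda_\theta(\tau^*-\theta)_+].
\]
For SR this is the hypothesis. For CUSUM, the conditional delay of $\tau^*$ on $\{\tau^*\ge\theta\}$ is a non-increasing function of $\max\{R_{\theta-1},a_\theta\}$. It therefore equals $\WD(\theta;\tau^*)$ almost surely where $\lambda_\theta>0$. So the right side is $\WD(\theta;\tau^*)\EE[\lambda_\theta;\tau^*\ge\theta]$, and the claim follows from \eqref{lorden} and Lemma \ref{lem-compare}.

If the delays of $\tau^*$ are finite, we may sum over $\theta\le N$ and apply \eqref{identity}. This gives
\begin{equation}\label{debt}
\Sigma(N):=\sum_{n\le N}e_n\le\beta_N:=\sum_{n>N}\Bigl\{\EE_{N+1}[R_N;\tau^*>n]-\EE_{N+1}[R_N;\tau>n]\Bigr\}.
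\end{equation}

\textit{Part (a).} Necessity follows from Theorem \ref{th-complete}. Conversely, let $\tau^*\le N_0$ be a CUSUM or SR rule, whose threshold at $N_0$ we may take to be zero. Let $\tau$ satisfy \eqref{competitor}; then $\tau\le N_0$ as well. The restarts cut $\{1,\ldots,N_0\}$ into blocks. We show by backward induction over the blocks that $\tau$ obeys the thresholds of $\tau^*$.

On a block $\{k,\ldots,N\}$, $S_n$ is a deterministic multiple of a statistic $R_n$ with $a_k=1$ and $a_n=0$ for $n<k$. For this statistic $\tau^*$ satisfies \eqref{threshold} up to time $N$, with $b_n=0$ for $n<k$. The derivation of \eqref{debt} therefore applies. For the last block $\beta_N=0$. For an earlier block, by induction, both stopping times continue after $N$ with the same rule, which does not depend on $X^N$. If $\delta$ is the mean delay of that rule, then $\beta_N=-\delta e_N\le0$. In both cases $e_n=0$ on the block, and Lemma \ref{lem-compare} completes the step. Ties have probability zero, so $\tau=\tau^*$.

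\textit{Part (b).} We may assume $p\ge0$. The sign $\lesssim$ will denote an inequality up to a constant times a fixed power of the logarithm of the time index.

\textit{Step 1: rough bounds.} Under the post-change law, $|\log L_n|\ge1/(4H)$ with probability at least $1/2$. Since $2-2\EE_nL_n^{-1/2}=\EE_n(1-L_n^{-1/2})^2$, there is a $\rho<1$ with $\EE_nL_n^{-1/2}\le\rho$ for all $n$. As $R_n\ge a_\theta L_\theta\cdots L_n$, Markov's inequality gives
\begin{equation}\label{tail}
\PP_\theta\{\tau^*>n\mid X^{\theta-1}\}\le(b_n/a_\theta)^{1/2}\rho^{n-\theta+1}\le Cn^C\rho^{n-\theta+1},\qquad n\ge\theta.
\end{equation}
So the delays of $\tau^*$ are finite, and
\[
\EE[R_n;\tau^*>n]=\sum_{\theta\le n}\EE_\theta[\lambda_\theta;\tau^*>n]\lesssim n^p,\qquad \Sigma(N)\le\beta_N\lesssim N^p.
\]
It follows that
\begin{equation}\label{mass}
\EE[R_k;\tau\ge k]\le\EE[R_{k-1};\tau^*>k-1]+e_{k-1}+a_k\lesssim k^p.
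\end{equation}
Let $m=\lceil C'\log N\rceil$ with $C'$ large. By \eqref{tail}, for large $N$ the terms of $\beta_N$ with $n>N+m$ contribute at most $1/N$.

\textit{Step 2: alarms below the threshold are rare.} Lemma \ref{lem-compare} at time $k-1$ gives
\[
\PP\{\tau\ge k,R_k\ge b_k\}\ge\PP\{\tau^*\ge k,R_k\ge b_k\}=\PP\{\tau=k\}.
\]
Hence $\PP\{\tau=k,R_k<b_k\}\le\PP\{\tau>k,R_k\ge b_k\}$. By \eqref{excess}, for every $\epsilon>0$,
\begin{align*}
\EE[R_k;\tau=k,R_k<b_k]&\le b_k\PP\{\tau>k,R_k\ge b_k\}\\
&\le e_k/\epsilon+\EE\bigl[R_k;\tau\ge k,\ b_k\le R_k\le(1+\epsilon)b_k\bigr]\\
&\le e_k/\epsilon+H\epsilon\,\EE[R_k;\tau\ge k].
\end{align*}
The last step uses $\EE[L_k;\log L_k\in I]\le H|I|$ for every interval $I$. Minimizing over $\epsilon$ and using \eqref{mass}, we get
\begin{equation}\label{early}
\EE[R_k;\tau=k,R_k<b_k]\lesssim(e_kk^p)^{1/2}.
\end{equation}

\textit{Step 3: the remaining terms of $\beta_N$.} Fix $N<n\le N+m$ and put
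\[
h(r)=\PP_{N+1}\{R_k<b_k\text{ for }N<k\le n\mid R_N=r\}.
\]
Then $\EE_{N+1}[R_N;\tau^*>n]=\EE[R_Nh(R_N);\tau^*>N]$. Since $R_NL_{N+1}\cdots L_k\le R_k$, we also have
\[
\EE_{N+1}[R_N;\tau>n]\ge\EE[R_Nh(R_N);\tau>N]-\sum_{k=N+1}^n\EE[R_k;\tau=k,R_k<b_k].
\]
Paths started from $0<r<r'$ and driven by the same data satisfy $R_k\le R_k'\le(r'/r)R_k$. The density bound then gives $0\le h(r)-h(r')\le mH\log(r'/r)$. Therefore $rh(r)+mHr$ is non-decreasing, and Lemma \ref{lem-compare} yields
\[
\EE[R_Nh(R_N);\tau>N]\ge\EE[R_Nh(R_N);\tau^*>N]-mHe_N.
\]
Sum over $n$, and use \eqref{early} and $e_N\lesssim N^p$. We obtain
\[
\beta_N\lesssim N^{-1}+\Bigl(N^p\max_{N\le k\le N+m}e_k\Bigr)^{1/2}.
\]

\textit{Step 4: conclusion.} For large $M$, the pigeonhole principle gives an $N\in[M,2M]$ for which the last maximum is $\lesssim\Sigma(3M)/M$. By \eqref{debt},
\[
\Sigma(M)\lesssim M^{-1}+\bigl(\Sigma(3M)M^{p-1}\bigr)^{1/2}.
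\]
If some $e_n$ is positive, then $\kappa=\limsup_M\log\Sigma(M)/\log M$ lies in $[0,p]$. The last inequality gives $\kappa\le(\kappa+p-1)/2$, that is, $\kappa\le p-1<0$, a contradiction. So all $e_n$ vanish, and $\tau=\tau^*$ by Lemma \ref{lem-compare}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-converse}, part (c)]
Here $\log L_n$ has law $\mathcal N(-\mu,2\mu)$ before the change and $\mathcal N(\mu,2\mu)$ after it, with $\mu>0$. Put $b_n=2n^{p+2}$ and $d_n=\WD(n;\tau^*)$. The $d_n$ are positive, and they are finite by \eqref{tail}, which did not use $p<1$.

\textit{Step 1: the statistic is often near its threshold.} We show that for large $n$ the event
\[
E_n=\{\tau^*\ge n,\ R_{n-1}\ge b_n/\log^2n\}
\]
has probability at least $n^{-2}$. The weights increase, so Doob's inequality gives $\PP\{R_j\ge b_j\}\le a_j/b_j=1/(2j^2)$. In particular, $\PP\{\tau^*=\infty\}>0$. Let
\[
k=\Bigl\lfloor\frac{2\log n}{\mu}\Bigr\rfloor,\quad \theta=n-k,\quad Z=\log(L_\theta\cdots L_{n-1}),\quad x=\log\frac{b_n}{a_\theta\log^2n}.
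\]
Since $|x-k\mu|=O(\log\log n)=o(\sqrt k)$,
\[
\PP\{Z\ge x\}\ge e^{-x-1}\PP_\theta\{x\le Z\le x+1\}\ge c\,n^{-2}\log^{3/2}n
\]
for some $c>0$. The variable $Z$ is independent of $\{\tau^*\ge\theta\}$, and $R_{n-1}\ge a_\theta e^Z$. Therefore
\[
\PP(E_n)\ge\PP\{\tau^*=\infty\}\PP\{Z\ge x\}-\PP\{\theta\le\tau^*<n\}.
\]
The last probability is $O(n^{-2}\log n)$, which proves the claim. It also follows that
\begin{equation}\label{flux}
b_n\PP\{\tau^*=n\}\ge b_n\PP(E_n)\PP\{L_n\ge\log^2n\}\ge n^{p-o(1)}.
\end{equation}

\textit{Step 2: a second statistic.} Let $0<\eta<d_1$. Suppose that no stopping time with the false alarm function of $\tau^*$ has delays bounded by $d_1-\eta,d_2,d_3,\ldots$. We shall show that $\eta$ cannot be arbitrarily small, which proves (c).

Theorem \ref{th-pairs} provides finitely supported weights $a_n'$, with statistic $R_n'$, threshold rule $\tau'$ and thresholds $b_n'$, such that
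\[
\sum_n\EE[R_n';\tau'>n]>\sum_nd_nw_n'-\eta a_1'.
\]
Put $e_n'=\EE[R_n';\tau^*>n]-\EE[R_n';\tau'>n]\ge0$. By \eqref{necessity} applied to $\tau^*$, we get $\sum_ne_n'<\eta a_1'$. Thus $a_1'>0$, and by homogeneity we may assume $a_1'=1$.

The $b_n'$ are finite because $\PP\{\tau^*=n\}>0$. Put $z_n=b_n'/b_n$. Since $b_n'\PP\{\tau'=n\}\le\EE R_n'\le\sum_ka_k'$, \eqref{flux} shows that $z_n\to0$.

\textit{Step 3: the cost of a decrease of $z_n$.} Let $n$ be large, and suppose that $z_n>0$ and $z_{n+1}=(1-\epsilon)z_n$ with $0<\epsilon\le1$. On $E_n$ we have $R_n=L_nR_{n-1}$, and the ratio $y=R_n'/R_n$ is a function of $X^{n-1}$. We split $E_n$ into two parts.
\begin{itemize}
\item Let $y\le(1-\epsilon/2)z_n$. The event $b_n\le R_n\le(1+\epsilon/4)b_n$ implies $\tau^*=n$ and $b_n'-R_n'\ge\epsilon z_nb_n/4$.
\item Let $y>(1-\epsilon/2)z_n$. The event
\[
b_n/2\le R_n<b_n,\qquad (1-\epsilon/4)b_{n+1}\le R_{n+1}<b_{n+1}
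\]
implies $\tau^*>n+1$ and $R_{n+1}=L_{n+1}R_n$. Then $R_{n+1}'\ge yR_{n+1}$, so $R_{n+1}'-b_{n+1}'\ge\epsilon z_nb_n/4$.
\end{itemize}
These events only require log-likelihood ratios of size $O(\log\log n)$, where the Gaussian density is $n^{-o(1)}$. So on $E_n$ each has conditional probability at least $\epsilon n^{-o(1)}$, uniformly. By \eqref{excess} and Step 1,
\[
e_n'+e_{n+1}'\ge n^{p-o(1)}z_n\epsilon^2.
\]
Put $p'=(1+p)/2>1$. Since $1-\sqrt{1-\epsilon}\le\epsilon$, there is an $n_0$, not depending on $\eta$, such that
\[
\bigl(\sqrt{z_n}-\sqrt{z_{n+1}}\bigr)_+^2\le n^{-p'}(e_n'+e_{n+1}'),\qquad n\ge n_0.
\]

\textit{Step 4: conclusion.} As $z_n\to0$, the Cauchy--Schwarz inequality gives $z_{n_0}\le2\eta\sum_nn^{-p'}$. On the other hand, $R_{n_0}'\ge L_1\cdots L_{n_0}$, so \eqref{excess} gives
\[
\eta>e_{n_0}'\ge\PP_1\{\tau^*>n_0\}-z_{n_0}b_{n_0}.
\]
Since $\PP_1\{\tau^*>n_0\}>0$, these two bounds are incompatible for small $\eta$.
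\end{proof}

\begin{proof}[Proof of Theorem \ref{th-global}]
By Lemma \ref{lem-dp} with $c_n=\mathbf 1\{n\le N\}$,
\[
V_n^N(r)=\min_{\tau\in\TT_n}\bigl\{\PP\{\tau\le N\}+r\EE_n(\tau-n)\bigr\}.
\]
For an increasing sequence of lower semicontinuous functions on a compact set, the minima increase to the minimum of the limit. So $V_n^N$ increases to the function \eqref{value} with $c_n\equiv1$, and that infimum is attained. Lemma \ref{lem-dp} with $r=0$ now gives the first assertions.

Let $V_1(0)<1$ and let $\tau$ be a minimizer. Its continuation after time $n$ lies in $\TT_{n+1}$, so
\[
V_{n+1}(0)\le\PP\{\tau<\infty\mid\tau>n\}.
\]
The right side is less than $1$ and tends to $0$. In particular, $b_n>0$. Without atoms this gives $\PP\{R_n=b_n\}=0$, which proves (a).

For (b), let $V^\circ(r)$ be the infimum of $\PP\{\eta<\infty\}+r\EE_1(\eta-1)$ over all $\eta$ with $\EE_1\eta<\infty$. This function is continuous and non-decreasing, with values in $[0,1]$. Let $b^\circ$ solve $b^\circ+V^\circ(b^\circ)=1$. The minimum of a rule from $\TT_n$ and any independently randomized rule started at time $n$ is again in $\TT_n$. Hence
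\[
V^\circ(r)\le V_n(r)\le V^\circ(r)+V_n(0).
\]
Since $x+V^\circ(x)$ has slope at least $1$, we get $0\le b^\circ-b_n\le V_{n+1}(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-page}]
The first assertion is Theorem \ref{th-converse}(b) with $a_n\equiv1$. The $d_n$ are positive, and they are finite by \eqref{tail}. By Theorem \ref{th-global}(a), it remains to show that $\widetilde\tau\ne\tau_d$.

Suppose that the two rules coincide, and let $a_n$, $b_n$, $R_n$ belong to $\tau_d$. Given $X^{n-1}$, each rule stops at time $n$ when $L_n$ exceeds a cut-off. As $L_n$ has a positive density on $(0,\infty)$, the two cut-offs agree on $\{\widetilde\tau\ge n\}$. So on this event $R_n/b_n=\widetilde R_ne^{-t_n}=:Y_n$. On $\{\widetilde\tau>n\}$ the variable $Y_n$ has a positive density on $(0,1)$. Agreement at time $n+1$ therefore gives
\[
\frac{\max\{b_ny,a_{n+1}\}}{b_{n+1}}=\frac{\max\{e^{t_n}y,1\}}{e^{t_{n+1}}},\qquad 0<y<1.
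\]
If $t_n>0$, comparison of the slopes near $y=1$ yields $b_{n+1}e^{-t_{n+1}}=b_ne^{-t_n}$.

Next, $\PP\{\widetilde\tau=n\}\ge\PP\{\widetilde\tau=\infty\}\PP\{\log L_n\ge t_n\}$ and the left side tends to zero, so $t_n\to\infty$. Hence $b_n$ is eventually a fixed positive multiple of $e^{t_n}$ and tends to infinity. This contradicts $b_n\le1$.
\end{proof}

\end{document}
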